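\documentclass[runningheads,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}

\newcommand{\bac}{\setminus}
\newcommand{\seb}{\subseteq}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cW}{{\cal W}}

\begin{document}

\mainmatter

\title{The Decisive Problem in Simple and Regular Games:\\
a Rank-Dependent Exponent that is Tight under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Decisive Problem in Simple and Regular Games}
\institute{}

\maketitle

\begin{abstract}
We study the time needed to decide whether a game with $n$ players is decisive. The input is the list of the $m$ minimal winning coalitions of a simple game, or of the $m$ shift-minimal winning coalitions of a regular game. Its rank $r\leq n$ is the largest number of players in a listed coalition or, in the regular case, the largest number of runs of consecutive players in one.
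We show that decisiveness can be decided in time $m^{(1+o(1))\ln r/\ln\ln r}\,n^{O(1)}$. Under the Strong Exponential Time Hypothesis (SETH), the leading constant $1$ is optimal for both kinds of games.
More precisely, under SETH the best exponent of $m$ for games with $r\leq\rho\ln m$ is $(1+o(1))\ln\rho/\ln\ln\rho$, as $\rho\to\infty$.
For games of any rank, a variant of the algorithm takes time $m^{(2\sqrt2+o(1))\sqrt{\ln m/\ln\ln m}}\,n^{O(1)}$.
\end{abstract}

%----------------------------------
\section{Introduction}

A {\em simple game} describes a voting body by telling which coalitions of its players win. It is {\em decisive} if, however the players split into two camps, exactly one camp wins. Such a game is usually given by its minimal winning coalitions. In a {\em regular game} the players are ordered by their power, and it is enough to give the shift-minimal winning coalitions, which may be exponentially fewer. The {\em decisive problem} asks whether a game given in one of these ways is decisive. We write $n$ for the number of players and $m$ for the number of listed coalitions. We also put $\chi(x):=\ln x/\ln\ln x$ for $x\geq16$ and $\chi(x):=\chi(16)$ for $x<16$, so that $\chi$ is non-decreasing.

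In \cite{PR13} Polym\'eris and Riquelme identified the decisive problem for simple games with hypergraph duality, so that the algorithm of \cite{FK96} solves it in time $m^{O(\chi(m))}n^{O(1)}$. They also reduced it to the decisive problem for regular games, and asked whether the latter is quasi-polynomial too. The algorithm of Elbassioni for distributive lattices \cite{Elb20} implies that it is.
For simple games, Elbassioni, Gajjala and Ray \cite{EGR26} have recently lowered the exponent of $m$ to $O(\sqrt{\chi(m)})$. By a reduction of Kobayashi, Kurita and Wasa \cite{KKW26}, this is the right order for an exponent that depends on $m$ alone, unless the Exponential Time Hypothesis fails.

In a voting body, however, the size of a coalition is often tiny compared with the number of coalitions. We therefore consider the {\em rank} $r$ of the input. For a simple game this is the size of the largest listed coalition. For a regular game it is the largest number of runs of consecutive players in a listed coalition, which never exceeds the number of types of players. Simple games with $r\leq\sqrt{\log m}$ are known to be tractable \cite{Dom97,GK00}.

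We will prove that both decisive problems can be solved in time
\[
m^{(1+o(1))\,\chi(\rho)}\;n^{O(1)},\qquad\mbox{where }\rho:=\max\{16,\lceil r/\ln m\rceil\}
\]
and $o(1)$ refers to $\rho\to\infty$. We will also prove that, under the Strong Exponential Time Hypothesis (SETH), the constant $1$ cannot be lowered for either problem.
The exponent has smaller order than that of \cite{EGR26} whenever $\ln r=o(\sqrt{\ln m\ln\ln m})$. For example, if $r$ is polylogarithmic in $m$, it drops from $O(\sqrt{\ln m/\ln\ln m})$ to $O(\ln\ln m/\ln\ln\ln m)$. For larger ranks we obtain the exponent $(2\sqrt2+o(1))\sqrt{\chi(m)}$, which extends the bound of \cite{EGR26} to regular games with an explicit constant.

Both halves of the result build on recent work. The plan of our search is that of \cite{EGR26}: forced decisions have private edges, multiplicative weights \cite{LW94} limit their number, and a first phase collects some of them to prepare a second phase governed by logarithmic loss. (Their logarithmic bound on the number of forced decisions already yields the exponent $O(\ln n)$ for simple games.) We add the treatment of ordered ground sets, the bound in terms of the rank, and a choice of weights and probabilities that gives the leading constant $1$. Our lower bound starts from the labelled blocks of \cite{KKW26}, which Mary \cite{Mar26} has also used to obtain bounds under SETH when one hypergraph of a pair has edges of bounded size. To reach the constant $1$ we use far fewer labels, let many clauses share a labelling, and form the blocks accordingly.

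Section 2 translates both kinds of games into pairs of hypergraphs over a partial order. Section 3 describes and analyses a weighted search on such pairs. In Section 4 we derive the upper bounds, and in Section 5 the lower bound. Section 6 collects what remains open.

%----------------------------------
\section{Games and coherent pairs}

We follow the terminology of \cite{PR13,TZ99}.

\begin{definition}
A {\em simple game} is a pair $(A,\cW)$, where $A=\{n,\ldots,1\}$ and the family $\cW$ of {\em winning coalitions} is closed under taking supersets in $A$. It is {\em proper} if no coalition wins together with its complement, {\em strong} if no coalition loses together with its complement, and {\em decisive} if it is proper and strong.

The {\em shift order} is defined by $X\seb'Z$ iff $|\{b\in X;b\geq a\}|\leq|\{b\in Z;b\geq a\}|$ for all $a\in A$. The game is {\em regular} if $X\in\cW$ and $X\seb'Z$ imply $Z\in\cW$.
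\end{definition}

Complementation reverses both $\seb$ and $\seb'$. A {\em run} of a coalition is a maximal set of consecutive players in it.

\begin{definition}
As an input, a simple game is given by its $\seb$-minimal winning coalitions, and a regular game by its $\seb'$-minimal winning coalitions. In both cases we call this list the {\em kernel}, and denote its length by $m$. The {\em rank} $r$ is the largest number of players (for a simple game) or of runs (for a regular game) in a coalition of the kernel.
\end{definition}

We assume $m\geq3$; shorter kernels are covered by our upper bounds for $m=3$.

Two players have the same {\em type} if exchanging them preserves $\cW$. In a regular game the types are intervals of $A$. If a run of a shift-minimal winning coalition has lowest member $a>1$, then replacing $a$ by $a-1$ makes the coalition lose, so $a$ is the lowest player of its type. Hence the rank of a regular game is at most its number of types.

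Let $P$ be a finite non-empty partially ordered set. An {\em ideal} is a subset of $P$ that is closed downwards, and a {\em filter} is one that is closed upwards.

\begin{definition}
Let $\cH$ be a family of ideals and $\cK$ a family of filters of $P$.
\begin{itemize}
\item The pair $(\cH,\cK)$ is {\em coherent} if $T\cap F\neq\emptyset$ for all $T\in\cH$ and $F\in\cK$.
\item A {\em gap} is an ideal that contains no member of $\cH$ and meets every member of $\cK$.
\item The pair has {\em breadth at most $d$} if deleting a maximal element from any $T\in\cH$ leaves a set with at most $d$ maximal elements, and deleting a minimal element from any $F\in\cK$ leaves a set with at most $d$ minimal elements.
\end{itemize}
\end{definition}

These notions are symmetric: reversing the order of $P$ and exchanging $\cH$ with $\cK$ preserves coherence and breadth, and replaces every gap by its complement. The next lemma uses the well known description of the shift order as a distributive lattice.

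\begin{lemma}\label{lem:pair}
From a simple or regular game one can compute in polynomial time an ordered set $P$ with $|P|\leq n^2$ and a pair $(\cH,\cK)$ of breadth at most $r+1$, with $|\cH|=|\cK|=m$, such that the game is proper iff the pair is coherent, and strong iff the pair has no gap.
\end{lemma}

\begin{proof}
For a simple game let $P:=A$, with no two elements comparable, and let both $\cH$ and $\cK$ be the kernel.

For a regular game let $P:=\{(j,a);\ j,a\geq1,\ j+a\leq n+1\}$, where $(j,a)\leq(j',a')$ iff $j\leq j'$ and $j+a\leq j'+a'$. The elements covered by $(j,a)$ are those of $(j,a-1)$ and $(j-1,a+1)$ that belong to $P$. So every element covers at most two elements, and is covered by at most two. For a coalition $X=\{x_1>\cdots>x_s\}$ put
\[
\iota(X):=\{(j,a);\ j\leq s,\ a\leq x_j\}.
\]
By the description of the covers, $\iota$ is a bijection between coalitions and ideals. Since $(j,a)\in\iota(X)$ iff $X$ has at least $j$ members $\geq a$, we have $X\seb'Z$ iff $\iota(X)\seb\iota(Z)$.

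Let $\cH$ consist of the ideals $\iota(X)$, and $\cK$ of the filters $P\bac\iota(A\bac X)$, for $X$ in the kernel. Coherence says that $X\not\seb'A\bac X'$ for all $X,X'$ in the kernel, which is properness. An ideal $\iota(Z)$ is a gap iff $X\not\seb'Z$ and $Z\not\seb'A\bac X$ for all $X$ in the kernel, that is, iff both $Z$ and $A\bac Z$ lose.

The maximal elements of $\iota(X)$ are the $(j,x_j)$ with $x_j-1\notin X$, one for each run. They correspond to the coalitions covered by $X$ in the shift order. The minimal elements of $P\bac\iota(A\bac X)$ correspond to the coalitions that cover $A\bac X$, so by complementation they are equally many. Deleting one extreme element creates at most two new ones, so the breadth is at most $r+1$.\qed
\end{proof}

\begin{example}
Let $n=4$ and $X=\{4,2,1\}$. The table shows the incidence vector of $\iota(X)$. Its maximal elements $(1,4)$ and $(3,1)$ correspond to the runs $\{4\}$ and $\{2,1\}$.
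\begin{flushleft}
\begin{tabular}{|l|cccc|}\hline
$a$   & 4&3&2&1\\ \hline
$j=1$ & {\bf 1}&1&1&1\\
$j=2$ &  &0&1&1\\
$j=3$ &  & &0&{\bf 1}\\
$j=4$ &  & & &0\\ \hline
\end{tabular}
\end{flushleft}
\end{example}

%----------------------------------
\section{A weighted search for gaps}

In this section $(\cH,\cK)$ is a coherent pair of breadth at most $d$, with $|\cH|,|\cK|\leq m$. We put $L:=\ln m\geq1$ and fix two integers $q,\rho\geq2$. All constants hidden in $O(\cdot)$ are absolute.

\begin{definition}
A {\em state} is a pair $(I,J)$, where $I$ is an ideal and $J$ is a filter disjoint from it. The elements outside $I\cup J$ are {\em free}. An ideal $X$ {\em fits} the state if $I\seb X\seb P\bac J$, and the state is {\em feasible} if some gap fits it.
To {\em accept} a free element $v$ is to add all elements $\leq v$ to $I$. To {\em reject} it is to add all elements $\geq v$ to $J$.
\end{definition}

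Both operations yield states, and an ideal that fits the old state fits exactly one of the two new ones. By a {\em minimal} or {\em maximal free element} we mean one that is so among the free elements. The following lemma is the ordered version of the private edge argument of \cite{EGR26}.

\begin{lemma}\label{lem:private}
Let $X$ be a gap that fits the state $(I,J)$.
\begin{enumerate}
\item If $z$ is a minimal free element and accepting it yields an infeasible state, then $T\bac X=\{z\}$ for some $T\in\cH$.
\item If $u$ is a maximal free element and rejecting it yields an infeasible state, then $u$ is maximal in $X$, and $F\cap X=\{u\}$ for some $F\in\cK$.
\item If $T\in\cH$ and $F\in\cK$ satisfy $T\bac X=\{z\}$ and $F\cap X=\{u\}$, then $u\in T$ or $z\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1) we have $z\notin X$, and all elements strictly below $z$ lie in $I$. So $X\cup\{z\}$ is an ideal that fits the infeasible state. It meets all members of $\cK$ and is not a gap, so it contains some $T\in\cH$, and $T\not\seb X$. In (2) we have $u\in X$, all elements strictly above $u$ lie in $J$, and the symmetric argument applies to $X\bac\{u\}$. In (3) the non-empty set $T\cap F$ is contained in $\{u,z\}$.\qed
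\end{proof}

We now define a {\em search tree}. Every node carries a state and some weights, and the root has the state $(\emptyset,\emptyset)$. A node without free elements is a leaf. The steps from a node to its children receive numbers, called {\em probabilities}, whose sum is at most $1$. The {\em cost} of a step of probability $x$ is $\ln(1/x)$, and the cost of a node is the total cost of the steps that lead to it. Steps of probability $0$ are omitted, and ties are broken by a fixed order. The probabilities serve only to count nodes; nothing is random.

\begin{definition}[First phase]
Put $\kappa:=1/(48q)$, $G:=\lceil L/\kappa\rceil$ and $\hat g:=\lceil\log_2|P|\rceil+1$. Every member of $\cH$ and, separately, every member of $\cK$ starts with weight $1$. A member of $\cH$ gets weight $0$ as soon as it meets $J$, and a member of $\cK$ as soon as it meets $I$.

Let $W_{\cH}$ be $1$ plus the total weight of $\cH$, and let $\alpha(v)$ be the total weight of the members of $\cH$ that contain $v$, divided by $W_{\cH}$. Define $W_{\cK}$ and $\beta(v)$ in the same way from $\cK$. Two sets $Z,Y$ are initially empty. At each node we use the first rule that applies.
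\begin{itemize}
\item[(a)] Some minimal free $v$ has $\beta(v)\leq\kappa/2$. Let $g(v)$ be the largest $g\in\{1,\ldots,\hat g\}$ with $2^g\beta(v)\leq\kappa$. With probability $\kappa2^{-g(v)}$ reject $v$, add it to $Z$, and multiply by $2^{g(v)}$ the weights of the members of $\cK$ that contain it. With the remaining probability accept $v$.
\item[(b)] Some maximal free $v$ has $\alpha(v)\leq\kappa/2$. Define $g(v)$ likewise from $\alpha(v)$. With probability $\kappa2^{-g(v)}$ accept $v$, add it to $Y$, and multiply by $2^{g(v)}$ the weights of the members of $\cH$ that contain it. With the remaining probability reject $v$.
\item[(c)] Otherwise take any free $v$, and accept or reject it with probability $1/2$ each.
\end{itemize}
Write $g(S):=\sum_{v\in S}g(v)$. The phase ends as soon as $g(Z)\geq G$ or $g(Y)\geq G$.
\end{definition}

\begin{lemma}\label{lem:first}
On every path, the steps of the first phase cost $O(Lq\ln q+\ln|P|)$ in total. If the phase ends in a state $(I,J)$ with $g(Z)\geq G$, then every $F\in\cK$ disjoint from $I$ satisfies $g(Z\cap F)\leq g(Z)/(8q)$.
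\end{lemma}

\begin{proof}
We always have $|Z|,|Y|\leq G$ and $g(Z),g(Y)\leq G+\hat g$. Only an addition to $Z$ increases $W_{\cK}$, and it does so by a factor of at most $1+\kappa$. Accepting $v$ multiplies $W_{\cK}$ by at most $1-\beta(v)$. Initially $W_{\cK}\leq2m$, and $2m(1+\kappa)^G\leq2me^{L+1}\leq e^{4L}$. Hence at all times
\begin{equation}\label{eq:W}
1\leq W_{\cK}\leq\exp\Big(4L-\sum\beta(v)\Big),
\end{equation}
where the sum runs over the accepting steps made so far, each $\beta(v)$ being taken at its step. So this sum is at most $4L$. Symmetrically, the sum of the $\alpha(v)$ over the rejecting steps is at most $4L$.

The additions to $Z$ and $Y$ cost at most $2G\ln(1/\kappa)+2(G+\hat g)$ together.
An accepting step of rule (a) costs at most $2x$, where $x:=\kappa2^{-g(v)}$. If $g(v)<\hat g$ then $x<2\beta(v)$, and otherwise $x\leq1/|P|$. A path has at most $|P|$ steps, so these steps cost at most $16L+2$ together. The same holds for the rejecting steps of rule (b).

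Since $\cH$ consists of ideals and $\cK$ of filters, $\alpha$ is antitone and $\beta$ is monotone on $P$. So under rule (c) every free $v$ has $\alpha(v)>\kappa/2$ and $\beta(v)>\kappa/2$. This rule is therefore used at most $16L/\kappa$ times, at cost $\ln2$ each. The first statement follows.

A filter $F\in\cK$ disjoint from $I$ has weight $2^{g(Z\cap F)}$, which is at most $e^{4L}$ by (\ref{eq:W}). Thus $g(Z\cap F)\leq6L\leq6\kappa G\leq g(Z)/(8q)$.\qed
\end{proof}

If the first phase ends with $g(Y)\geq G$, we reverse the order of $P$ and exchange $\cH$ with $\cK$, $I$ with $J$, and $Y$ with $Z$. This turns steps of rule (b) into steps of rule (a), and conversely. So we describe and analyse the second phase only for the case $g(Z)\geq G$.

\begin{definition}[Second phase]
Reset the weight of every member of $\cH$ to $1$, whether or not it meets $J$. From now on $W$ is the total weight of $\cH$, weights change only as stated below, and a node with $W=0$ is a leaf. At each node take a maximal free element $v$, and let $\alpha$ be the fraction of $W$ carried by the members that contain $v$.
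\begin{itemize}
\item If $\alpha\leq1-1/q$, the step is {\em light}. Accept $v$ with probability $\alpha$, and reject it with probability $1-\alpha$.
\item If $\alpha>1-1/q$, the step is {\em heavy}. Accept $v$ with probability $1-1/(4\rho)$, and reject it with probability $1/(4\rho)$.
\end{itemize}
After a rejection, the members that contain $v$ get weight $0$. After a light acceptance, the weights of the members that do not contain $v$ are multiplied by the number $\theta(v)\in(\alpha/4,\alpha/2]$ that is an integral power of $2$.
\end{definition}

Suppose that there is a gap. The {\em main path} starts at the root and always moves to a feasible child. When both children are feasible, it accepts under rules (a) and (c), and it rejects under rule (b) and in the second phase.

\begin{lemma}\label{lem:second}
The main path ends in a state $(I,J)$ in which $I$ is a gap. In its second phase:
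\begin{enumerate}
\item the light steps cost at most $4L$ together;
\item there are at most $L/\ln q$ heavy rejections;
\item there are at most $2d$ acceptances.
\end{enumerate}
\end{lemma}

\begin{proof}
If the path ends within the first phase, it ends in a feasible state without free elements, and then $I$ is a gap.

Otherwise, follow the prescribed decisions for any number of steps of the second phase, and let $X$ be a gap that fits the state reached. Then $X$ fits all earlier states too. Let $U$ be the set of the elements $v$ chosen in the accepting steps of the second phase. By Lemma \ref{lem:private} there are $T_z\in\cH$ and $F_u\in\cK$ with
\[
T_z\bac X=\{z\}\quad(z\in Z),\qquad F_u\cap X=\{u\}\quad(u\in U).
\]
Each $u\in U$ was free when the first phase ended, so at that moment $F_u$ was disjoint from $I$. Choose $z\in Z$ at random with probability $g(z)/g(Z)$. Lemma \ref{lem:private}(3) and Lemma \ref{lem:first} give
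\begin{equation}\label{eq:cover}
\Pr[u\notin T_z]\leq\Pr[z\in F_u]\leq\frac1{8q}\qquad\mbox{for every }u\in U.
\end{equation}

No $T_z$ contains an element rejected in the second phase, because its only element outside $X$ was rejected earlier. So all the $T_z$ keep a positive weight. Hence $W>0$, every rejection has $\alpha<1$, and by (\ref{eq:cover}) every acceptance has $\alpha>0$. Thus all prescribed steps are present in the tree. The path continues until no element is free, and then $I$ is a gap. From now on we consider the whole path.

Let $R$ be the sum of $\ln(1/(1-\alpha))$ over all rejections of the second phase, and let $S$ be the sum of $\ln(1/\alpha)$ over the light acceptances. A rejection multiplies $W$ by $1-\alpha$. A light acceptance multiplies it by at most
\[
\alpha+(1-\alpha)\alpha/2=\alpha(3-\alpha)/2\leq\sqrt\alpha,
\]
since $x(3-x^2)\leq2$ on $[0,1]$. So at the end $W\leq m\,e^{-R-S/2}$.

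In a light acceptance of $u$ we have $\ln(1/\alpha)\geq1/q$, and therefore
\[
\ln(1/\theta(u))\leq\ln(1/\alpha)+\ln4\leq2q\ln(1/\alpha).
\]
The final weight of $T_z$ is the product of the $\theta(u)$ over the lightly accepted $u\notin T_z$. By (\ref{eq:cover}), the expectation of its logarithm is at least $-2qS/(8q)=-S/4$. So at the end $W\geq e^{-S/4}$. Comparing the two bounds on $W$, we get
\begin{equation}\label{eq:loss}
R+S/4\leq L.
\end{equation}
The light steps cost at most $R+S\leq4L$, and every heavy rejection contributes more than $\ln q$ to $R$. This proves statements 1 and 2.

By (\ref{eq:cover}), some $T_z$ contains at least half of $U$. The element $z$ is maximal in $T_z$, since it is the only one outside the ideal $X$. The elements of $U$ are maximal in $X$ by Lemma \ref{lem:private}(2), so those that lie in $T_z$ are maximal in $T_z\bac\{z\}\seb X$. Hence $|U|/2\leq d$.\qed
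\end{proof}

\begin{lemma}\label{lem:search}
One can find a gap, or establish that there is none, in deterministic time
\[
e^{d/\rho}\cdot m^{\ln\rho/\ln q+O(q\ln q)}\cdot|P|^{O(1)}.
\]
\end{lemma}

\begin{proof}
We may assume $d\leq|P|$, and then also $\rho\leq|P|+1$, because a larger $\rho$ improves the stated bound by a factor of at most $e$.

A heavy rejection costs $\ln(4\rho)$ and a heavy acceptance at most $1/(2\rho)$. By Lemmas \ref{lem:first} and \ref{lem:second} there is an absolute constant $c$ such that, if a gap exists, the whole main path has cost at most
\begin{equation}\label{eq:B}
B:=\frac d\rho+\frac{L\ln\rho}{\ln q}+c\,(Lq\ln q+\ln|P|).
\end{equation}
We traverse, depth first, the nodes of cost at most $B$, and test at each of them whether $I$ is a gap. (Where the order has been reversed, a gap that is found must be complemented.) The numbers $e^{-\rm cost}$ of the nodes of a given depth sum to at most $1$, and the depth is at most $|P|$. So at most $(|P|+1)e^B$ nodes are visited.

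At these nodes every non-zero weight is a power of $2$. Its exponent has absolute value at most $|P|\hat g$ in the first phase, and at most $2|P|+B/\ln2$ in the second. So all probabilities, and their products along a path, are rational numbers of length polynomial in $m$, $|P|$ and $q$. We compare these products with a power of $2$ that lies below $e^{-B}$ by at most a constant factor. Thus every node is processed exactly, in time polynomial in $m$, $|P|$ and $q$.\qed
\end{proof}

%----------------------------------
\section{Decisiveness in simple and regular games}

We can now prove the upper bound of our main result.

\begin{theorem}\label{thm:upper}
Given a simple or regular game and an integer $\rho\geq16$, decisiveness can be decided in deterministic time
\[
e^{r/\rho}\cdot m^{(1+o(1))\,\chi(\rho)}\cdot n^{O(1)},
\]
where $o(1)$ is a function of $\rho$ alone that tends to $0$ as $\rho\to\infty$.
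\end{theorem}

\begin{proof}
Algorithm \ref{alg} is correct by Lemmas \ref{lem:pair} and \ref{lem:search}. Its choice of $q$ gives $\ln q=(1-o(1))\ln\ln\rho$ and $q\ln q=O(\ln\rho/(\ln\ln\rho)^2)=o(\chi(\rho))$. So the exponent of $m$ in Lemma \ref{lem:search} is $(1+o(1))\chi(\rho)$.\qed
\end{proof}

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE The kernel of a simple or regular game $\Gamma$, and an integer $\rho\geq16$.
\ENSURE ``Yes'' if $\Gamma$ is decisive, and ``No'' if it is not.
\STATE Construct the pair $(\cH,\cK)$ of Lemma \ref{lem:pair};
\STATE \textbf{If} the pair is not coherent, \textbf{then} return ``No'';
\STATE Set $d:=r+1$ and $q:=\max\{2,\lfloor\ln\rho/(\ln\ln\rho)^3\rfloor\}$;
\STATE Search for a gap as in Lemma \ref{lem:search};
\STATE \textbf{If} a gap is found, \textbf{then} return ``No'';
\STATE \textbf{Return} ``Yes''.
\end{algorithmic}
\caption{IsDecisive}\label{alg}
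\end{algorithm}

\begin{corollary}\label{cor:upper}
For simple games and for regular games, decisiveness can be decided:
\begin{enumerate}
\item in time $m^{(1+o(1))\chi(r)}n^{O(1)}$, where $o(1)$ refers to $r\to\infty$;
\item in time $m^{(1+o(1))\chi(\rho)}n^{O(1)}$ if $r\leq\rho\ln m$, where $o(1)$ refers to $\rho\to\infty$;
\item in time $2^{\varepsilon r}(mn)^{O(1)}$ for every fixed $\varepsilon>0$, the exponent depending on $\varepsilon$.
\end{enumerate}
In all three statements $r$ may be replaced by $n$ and, for regular games, by the number of types.
\end{corollary}

\begin{proof}
For (1) take $\rho:=\max\{16,r\}$. For (2) note that $e^{r/\rho}\leq m$. For (3) take a constant $\rho\geq1/(\varepsilon\ln2)$. Any upper bound on $r$ can be used in the same way.\qed
\end{proof}

When the rank is very large, heavy rejections become expensive. It is then better to guess an entire private edge, a kind of step that is familiar from earlier duality algorithms \cite{Elb20,EGR26,GM14}.

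\begin{theorem}\label{thm:cap}
For simple games and for regular games of any rank, decisiveness can be decided in deterministic time $m^{(2\sqrt2+o(1))\sqrt{\chi(m)}}\,n^{O(1)}$, where $o(1)$ refers to $m\to\infty$.
\end{theorem}

\begin{proof}
We modify the second phase, using an integer $D\geq2$. Let $\cK_I$ be the family of the members of $\cK$ disjoint from $I$. At each node we first test whether one of the sets $I$, $P\bac J$ and $I\cup(T\bac\{z\})$, with $z\in T\in\cH$, is a gap. If so, the search stops. A node with $\cK_I=\emptyset$ is a leaf; if it is feasible, then $I$ is a gap.

If some maximal free element lies in at least $|\cK_I|/D$ members of $\cK_I$, we make a light or heavy step with this element, replacing $4\rho$ by $D$ in the probabilities.

Otherwise every free element lies in fewer than $|\cK_I|/D$ members of $\cK_I$, since these are filters. Then we make a {\em jump}. For each $T\in\cH$ disjoint from $J$ and each free element $z$ that is maximal in $T$, there is a child with the state
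\[
I':=I\cup(T\bac\{z\}),\qquad J':=J\cup\{v\in P;v\geq z\}.
\]
Its weights are unchanged, and its probability is $|\cK_{I'}|/(m|\cK_I|)$. By coherence, every $F\in\cK_{I'}$ satisfies $F\cap T=\{z\}$. Hence $|\cK_{I'}|<|\cK_I|/D$. Moreover, for a fixed $T$ the families $\cK_{I'}$ are disjoint, so the probabilities sum to at most $1$.

Suppose that a jump is due at a feasible node where all tests fail. Let $X$ be maximal among the gaps that fit its state. Then $X\neq P\bac J$; let $z$ be minimal in $P\bac(J\cup X)$. The ideal $X\cup\{z\}$ fits the state and is not a gap, so $T\bac X=\{z\}$ for some $T\in\cH$. The pair $(T,z)$ defines a state $(I',J')$ that $X$ fits. Its probability is positive, for otherwise the tested set $I'\seb X$ would be a gap. The main path moves to this child, and it ends at the first successful test.

The proof of (\ref{eq:loss}) remains valid, with $X$ any gap that fits the last state of the path. Indeed, jumps change no weights, the states still grow, and light and heavy steps still accept only when rejection is infeasible. So the light steps cost at most $4L$, and the heavy rejections at most $L\ln D/\ln q$.

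Along the path $|\cK_I|$ is at most $m$ and never increases. It is positive after every jump, and at every node except possibly the last. So there are at most $L/\ln D$ jumps. A jump costs $L$ plus the decrease of $\ln|\cK_I|$. A heavy acceptance costs at most the decrease of $\ln|\cK_I|$, and also at most $1$, which we use if it is the last step. The total cost of the main path is therefore at most
\[
\frac{L\ln D}{\ln q}+\frac{L^2}{\ln D}+O(Lq\ln q+\ln|P|).
\]
Take $q:=\max\{2,\lfloor\sqrt L/(\ln L)^2\rfloor\}$ and $D:=\lceil\exp\sqrt{L\ln q}\,\rceil$. Then $\ln q=(\frac12-o(1))\ln L$ and $q\ln q=o(\sqrt{L/\ln L})$, so the cost is at most $(2\sqrt2+o(1))L\sqrt{L/\ln L}+O(\ln|P|)$. Every node has at most $m|P|$ children, and we search as in Lemma \ref{lem:search}.\qed
\end{proof}

%----------------------------------
\section{Optimality of the exponent}

A $k$-CNF is a conjunction of clauses with at most $k$ literals each. SETH \cite{IP01} states that for every $\varepsilon>0$ there is a $k$ such that no deterministic algorithm decides the satisfiability of $k$-CNFs with $N$ variables in time $O(2^{(1-\varepsilon)N})$.

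We shall encode a formula as a simple game, and pass to a regular game by the reduction of \cite[Theorem 3]{PR13}. We recall that reduction, because we need its exact size.

\begin{lemma}[\cite{PR13}]\label{lem:PR}
From a simple game with $n$ players and a kernel of length $m$, one can compute in polynomial time a regular game with $2n$ players and a kernel of length between $m$ and $m+n$, such that one game is decisive iff the other is.
\end{lemma}

\begin{proof}
Put $\Phi(X):=\{2a;a\in X\}\cup\{2a-1;a\in A\bac X\}$ and $Z^a:=\{2a\}\cup\{2b-1;a\leq b\leq n\}$. The regular game is generated by the $\Phi(X)$ with $X$ in the kernel and the $Z^a$ with $a\in A$. The map $\Phi$ embeds $\seb$ into $\seb'$ and commutes with complementation. Its image consists of the coalitions that split every pair $\{2a,2a-1\}$. For any other coalition, let $a$ index the highest pair that is not split. Then the coalition or its complement lies above $Z^a$.

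Now count members $\geq2a-1$. There are $n-a+2$ in $Z^a$ and $n-a$ in its complement, exactly $n-a+1$ in every $\Phi(X)$, and at least $n-a+1$ in $Z^{a'}$ for $a'\leq a$. So the complement of $Z^a$ lies above no $\Phi(X)$ and no such $Z^{a'}$, and the $Z^a$ do not affect properness. Also, no $\Phi(X)$ lies above $Z^a$. Hence $\Phi(X)$ wins iff $X$ wins, and $\Phi$ maps the old kernel into the new one.\qed
\end{proof}

Next we need a standard family of hash functions, obtained by evaluating polynomials.

\begin{lemma}\label{lem:hash}
For every integer $b\geq2$ there is a list of $M<(2b)^{12}$ functions from $\{0,1\}^b$ to a set $\Lambda$ of fewer than $2b$ labels, computable in time polynomial in $b$, with the following property. Any two distinct strings receive the same label under at most $2M/b$ of the functions, and any three distinct strings all receive the same label under at most $4M/b^2$ of them.
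\end{lemma}

\begin{proof}
Let $\ell=|\Lambda|$ be the power of $2$ with $b\leq\ell<2b$. Let $\mathbb F$ be the field with $\ell^3$ elements, and let $\sigma:\mathbb F\to\Lambda$ have fibres of equal size. Read a string $x$ as the coefficient vector of a polynomial $f_x$ of degree less than $b$. For each $(a,c_0,c_1,c_2)\in\mathbb F^4$ take the function
\[
x\mapsto\sigma\big(c_0+c_1f_x(a)+c_2f_x(a)^2\big).
\]
Choose the four parameters uniformly. For $x\neq y$, the event $f_x(a)=f_y(a)$ has probability at most $b/\ell^3\leq1/b^2$. For a fixed $a$, any two or three strings with distinct values $f_x(a)$ receive independent uniform labels. So the two probabilities in question are at most $1/b^2+1/b$ and $3/b^2+1/b^2$.\qed
\end{proof}

\begin{lemma}\label{lem:red}
For all integers $k,\Delta\geq1$ there is a $b_0$ such that the following holds for all integers $b\geq b_0$ and $N\geq(2b)^{14\Delta}$. Let $\varphi$ be a $k$-CNF on $N$ variables, without empty clauses, in which every variable occurs in at most $\Delta$ clauses. Then one can construct a simple game and a regular game, each of which is decisive iff $\varphi$ is unsatisfiable, and each of which satisfies
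\[
n\leq2^{b+3}\ln m\qquad\mbox{and}\qquad\ln m\leq\frac Nb\ln(3b).
\]
The construction takes time $(3b)^{O(N/b)}$, with an absolute constant in the exponent.
\end{lemma}

\begin{proof}
{\em Groups and blocks.} Take the $M$ functions of Lemma \ref{lem:hash}. The assumption on $N$ gives $(M+1)^\Delta\leq N/b^2$. There are at most $\Delta N$ clauses. Divide them into $M$ {\em groups} of at most $2\Delta N/M$ clauses each, one group for each function, and write $h_c$ for the function of the group of the clause $c$.

The {\em signature} of a variable is the set of groups in which it occurs. There are at most $(M+1)^\Delta$ signatures. Divide the variables of each signature into {\em blocks} of $b$ variables, filling up the last block with dummy variables if necessary. At most $N/b^2$ blocks contain dummies, so the number $p$ of blocks satisfies $N/b\leq p\leq N/b+N/b^2$.

Any set of at most $2M/b$ groups involves at most $4k\Delta N/b$ variables. A block without dummies that contains one of these variables consists entirely of such variables. Hence
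\begin{equation}\label{eq:blocks}
\mbox{the variables of at most $2M/b$ groups lie in at most $5k\Delta N/b^2$ blocks.}
\end{equation}

{\em The first hypergraph.} Let $V:=\{1,\ldots,p\}\times\{0,1\}^b$. We view $(i,x)\in V$ as an assignment to block $i$. It {\em satisfies} a clause if it makes one of its literals true. Following \cite{KKW26}, let $\cH$ have, for every clause $c$ and every $y\in\Lambda^p$, the edge
\[
E(c,y):=\{(i,x)\in V;\ (i,x)\mbox{ satisfies }c,\mbox{ or }h_c(x)\neq y_i\}.
\]
Say that $X\seb V$ {\em settles} $c$ if it contains an element that satisfies $c$, or two elements $(i,x),(i,x')$ of one block with $h_c(x)\neq h_c(x')$. If $X$ settles $c$, it meets every $E(c,y)$. If it does not, let $y_i$ be the common label of its elements in block $i$, or any label if there are none; then $X$ misses $E(c,y)$. So $X$ is a {\em transversal} of $\cH$, meaning that it meets all edges, iff it settles all clauses.

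Call $X$ {\em crowded} if it has two elements in one block. A transversal that is not crowded is a partial assignment that satisfies all clauses. Such a transversal exists iff $\varphi$ is satisfiable.

{\em Crowded transversals.} Put $s:=20k\Delta N/b^2$. We claim that every crowded transversal $X$ contains a crowded transversal with at most $s$ elements.

Suppose first that $X$ has three elements in one block. Keep them. They settle all clauses outside at most $4M/b^2$ groups, and so all but at most $8\Delta N/b^2$ clauses. For each remaining clause keep one or two elements of $X$ that settle it. We have kept at most $3+16\Delta N/b^2\leq s$ elements.

Suppose now that $X$ has at most two elements in every block. Keep two elements of one block. They settle all clauses outside at most $2M/b$ groups. For each of these groups keep two elements of $X$ that lie in one block and receive different labels under its function, if there are such. Keep also all elements of $X$ in the blocks that contain variables of these groups. The kept elements settle all clauses. By (\ref{eq:blocks}) their number is at most $2+4M/b+10k\Delta N/b^2\leq s$. This proves the claim.

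Let $\cK$ be the family of the crowded transversals with at most $s$ elements. It is not empty, because $V$ is a crowded transversal. By the claim, $\varphi$ is unsatisfiable iff every transversal of $\cH$ contains a member of $\cK$. The number of subsets of $V$ with at most $s$ elements is at most
\[
\sum_{X\seb V}2^{b(s-|X|)}=2^{bs}(1+2^{-b})^{p2^b}\leq(2^{20k\Delta}e)^p\leq(b/2)^p,
\]
if $b_0$ is large enough. In particular $|\cK|\leq(b/2)^p$.

{\em The games.} To make sure that the kernel is long, extend $V$ to a set $V^*$ by $p$ disjoint pairs of new elements. Let $\cH^*$ consist of $\cH$ and these pairs. Let $\cK^*$ consist of all sets obtained from a member of $\cK$ by adding one element of each pair. The members of $\cK^*$ are transversals of $\cH^*$, and $\varphi$ is unsatisfiable iff every transversal of $\cH^*$ contains a member of $\cK^*$.

We now use the standard passage from duality to self-duality \cite{EG95}. Add two players $u,v$ to $V^*$, and take the simple game generated by
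\[
\{u,v\},\qquad\{u\}\cup E\quad(E\in\cH^*),\qquad\{v\}\cup F\quad(F\in\cK^*).
\]
Any two of these coalitions intersect, so the game is proper. Two complementary losing coalitions must have the form $\{v\}\cup X$ and $\{u\}\cup(V^*\bac X)$. These both lose iff $X$ is a transversal of $\cH^*$ that contains no member of $\cK^*$. So the game is decisive iff $\varphi$ is unsatisfiable. Lemma \ref{lem:PR} turns it into a regular game with the same property.

The simple game has $p(2^b+2)+2\leq2^{b+1}p$ players. Every minimal member of $\cK$ gives $2^p$ minimal winning coalitions. So both games have $m\geq2^p$ and $n\leq2^{b+2}p\leq2^{b+3}\ln m$. Since $b+1\leq p\leq N$, both also have
\[
m\leq1+\Delta N(2b)^p+p+b^p+2^{b+1}p\leq(\Delta+4)N(2b)^p.
\]
Therefore, using $N\geq b^{14}$,
\[
\ln m\leq\frac Nb\Big(\big(1+\tfrac1b\big)\ln(2b)+\frac bN\ln\big((\Delta+4)N\big)\Big)\leq\frac Nb\ln(3b)
\]
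if $b_0$ is large enough. We can list $\cH$, find $\cK$ by testing all sets with at most $s$ elements, and extract both kernels by pairwise comparisons, all in time polynomial in $(3b)^{N/b}$.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
Assume SETH, and let $0<\gamma<1$. The following statements hold for simple games, and also for regular games.
\begin{enumerate}
\item For every sufficiently large constant $\rho$, no deterministic algorithm decides the decisiveness of the games with $n\leq\rho\ln m$ in time $m^{(1-\gamma)\chi(\rho)}n^{O(1)}$.
\item No deterministic algorithm decides the decisiveness of all games in time $m^{(1-\gamma)\chi(n)}n^{O(1)}$. In particular, none does so in time $m^{(1-\gamma)\chi(r)}n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\varepsilon:=\gamma/8$, and let $k$ be given by SETH for this $\varepsilon$. By the Sparsification Lemma \cite{IPZ01}, there is a constant $C$ such that every $k$-CNF on $N$ variables can be written, in time $2^{\varepsilon N}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N}$ $k$-CNFs on the same variables with at most $CN$ clauses each. In each of them at most $\varepsilon N$ variables occur in more than $\Delta:=\lceil kC/\varepsilon\rceil$ clauses. We substitute all possible values for these variables, keep them as unused variables, and discard the formulas with an empty clause. This leaves at most $2^{2\varepsilon N}$ formulas of the kind considered in Lemma \ref{lem:red}. Note that $k$ and $\Delta$ depend only on $\gamma$.

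It suffices to decide each of these formulas in time $O(2^{(1-\gamma/2)N})$. The total time is then $2^{(1-2\varepsilon)N}N^{O(1)}$, contrary to the choice of $k$.

For (1), put $b:=\lfloor\log_2\rho\rfloor-3$. If $\rho$ is large then $b\geq b_0$, and for all large $N$ Lemma \ref{lem:red} gives games with $n\leq\rho\ln m$. As $\rho\to\infty$ we have $\chi(\rho)=(1+o(1))\,b\ln2/\ln b$, so
\[
\chi(\rho)\ln m\leq\chi(\rho)\,\frac Nb\ln(3b)=(1+o(1))\,N\ln2.
\]
Also $n=O(N)$ for fixed $\rho$. Hence, for every sufficiently large $\rho$, an algorithm as in (1) would take time $O(2^{(1-\gamma/2)N})$ on these games, and their construction would take time $O(2^{N/2})$.

For (2), put $b:=\lfloor N^{1/(14\Delta)}/2\rfloor$ and let $N\to\infty$. Then $\ln n\leq(b+3)\ln2+\ln N=(1+o(1))\,b\ln2$. Since $\chi$ is non-decreasing, we again get $\chi(n)\ln m\leq(1+o(1))N\ln2$. Both $n^{O(1)}$ and the time of the construction are $2^{o(N)}$. So an algorithm as in (2) would decide each formula in time $2^{(1-\gamma+o(1))N}$. The last assertion follows from $r\leq n$.\qed
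\end{proof}

Together with Corollary \ref{cor:upper}(2), this determines the exponent asymptotically.

\begin{corollary}\label{cor:exact}
Let $\omega(\rho)$ be the infimum of the numbers $c$ such that the decisiveness of the simple games with $r\leq\rho\ln m$ can be decided in deterministic time $m^cn^{O(1)}$. Under SETH,
\[
\omega(\rho)=(1+o(1))\,\frac{\ln\rho}{\ln\ln\rho}\qquad\mbox{as }\rho\to\infty.
\]
The same holds for regular games. It also holds if $r$ is replaced by the number of players or, for regular games, by the number of types.
\end{corollary}

%----------------------------------
\section{Conclusions}

The reduction of \cite{PR13} shows that regular games, when given by their shift-minimal winning coalitions, are at least as hard as simple games. By Corollary \ref{cor:exact}, under SETH the two problems have asymptotically the same exponent, leading constant included, as a function of the ratio $r/\ln m$.

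This ratio also marks the limit of tractability. If it is bounded, both problems are polynomial. If it is only bounded by an unbounded non-decreasing function of $m$, however slowly growing, then for every $\rho$ the class contains all but finitely many games with $n\leq\rho\ln m$. Under SETH, Theorem \ref{thm:lower} then excludes a polynomial algorithm.

Two questions remain open. We have no lower bound that matches the constant $2\sqrt2$ of Theorem \ref{thm:cap}, so the best constant for an exponent that depends on $m$ alone is still unknown. And we do not know whether the reduction of \cite{PR13} has a converse, that is, a polynomial reduction from the decisive problem for regular games to the one for simple games.

%----------------------------------
\end{document}
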